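# GradSkip Is All or Nothing: Tight Bounds on Its Communication and Local Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

GradSkip (Maranjyan, Safaryan and Richtárik, 2025) lets each client end its local training early. For $n$ clients with condition numbers $\kappa_1\ge\dots\ge\kappa_n$, its known guarantee is $O(\sqrt{\kappa_1}\log\frac1\varepsilon)$ rounds, with about $\min\{\kappa_i,\sqrt{\kappa_1}\}$ gradients per round on client $i$. We determine how far retuning the unchanged algorithm can improve this.

Let $\kappa_\star=\min\{\kappa_1,\kappa_2+\dots+\kappa_n\}$. When $\kappa_\star\ge n^2$, the optimal number of rounds is $\Theta(\sqrt{\kappa_\star}\log\frac1\varepsilon)$, which stays bounded as the worst client becomes arbitrarily ill-conditioned.

Local work obeys a threshold law. To finish in $O(R\log\frac1\varepsilon)$ rounds, any group of clients with average condition number at most $R$ needs only one gradient per client per round. A client with $\kappa_i$ above a constant multiple of $nR$ needs $\Omega(\kappa_1/R)$ gradients per round, the same order as the worst client.

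The upper bounds hold for all smooth strongly convex losses. The lower bounds hold for every choice of the parameters, already on one-dimensional quadratics.

## 1 Introduction

We consider the federated problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\qquad n\ge2,$$

where $f_i$ is $\mu$-strongly convex and $L_i$-smooth. Let $x_\star$ be the minimizer and $\kappa_i=L_i/\mu$. We order the clients so that $\kappa_1\ge\dots\ge\kappa_n$, and write

$$\kappa'=\sum_{i\ge2}\kappa_i,\qquad \kappa_\star=\min\{\kappa_1,\kappa'\},\qquad \bar\kappa=\frac1n\sum_i\kappa_i .$$

In informal statements we omit the factor $\log\frac1\varepsilon$.

### 1.1 Communication Costs

ProxSkip (Mishchenko et al., 2022) takes shifted local gradient steps and communicates with probability $p$. It needs $O(\sqrt{\kappa_1})$ rounds, and Hu and Huang (2023) sharpened its analysis for small stepsizes and small $p$. For equal condition numbers, this order matches the lower bound of Arjevani and Shamir (2015).

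For unequal condition numbers, sliding methods can remove the worst term from the number of outer iterations (Lan and Ouyang, 2022; Kovalev and Borodich, 2024). They do so by giving that term its own inner loop. We show that plain local training with uniform averaging has a similar property.

### 1.2 Local Computation

GradSkip adds a private coin to ProxSkip. At each step, client $i$ stops working for the rest of the round with probability $1-q_i$. Theorem 3.6 of Maranjyan et al. (2025) keeps $O(\sqrt{\kappa_1})$ rounds while client $i$ computes

$$\frac{\kappa_i(1+\sqrt{\kappa_1})}{\kappa_i+\sqrt{\kappa_1}}\asymp\min\{\kappa_i,\sqrt{\kappa_1}\}\tag{1}$$

gradients per round on average. Other algorithms use client-specific local solvers (Grudzień et al., 2023) or stepsizes (Yi et al., 2023). We know of no earlier improvement of (1) for GradSkip, and of no lower bound covering all its tunings.

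### 1.3 Local Training vs Accelerated Gradient Descent

Accelerated gradient descent (AGD; Nesterov, 2004), applied to $f$, needs $O(\sqrt{\bar\kappa})$ rounds with one gradient per client per round. Maranjyan et al. (2025, Section 1.4) leave a systematic comparison with local training open. Our bounds settle the comparison of round complexities for GradSkip when $\kappa_\star\ge n^2$.

## 2 Summary of Contributions

### 2.1 Fewer Rounds and Fewer Gradients

We compute the first two moments of a whole communication round exactly (Lemma 3.1). This gives a larger admissible stepsize and a rate that need not depend on $\kappa_1$ (Theorem 3.2). Taking every $q_i$ in $\{0,1\}$ then gives the improved guarantees of Theorem 3.3.

### 2.2 Lower Bounds for Every Tuning

Theorem 4.2 gives necessary conditions on the stepsize and all the probabilities. For $\kappa_\star\ge n^2$, the results are as follows, with universal constants.

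| | Maranjyan et al. (2025) | This paper |
|---|---|---|
| Rounds $R$ | $\sqrt{\kappa_1}$ | any $R\gtrsim\sqrt{\kappa_\star}$, and no fewer |
| Gradients per round if $\kappa_i\le R$ | about $\kappa_i$ | $1$ |
| Gradients per round if $\kappa_i\gg nR$ | about $\sqrt{\kappa_1}$ | $\Theta(\kappa_1/R)$, necessary and sufficient |
| Best $R$ if a majority $S$ computes one gradient per round | not studied | $\Theta(\sqrt{\kappa_\star}+\bar\kappa_S)$ |

Here $\bar\kappa_S$ is the average of $\kappa_i$ over $S$.

## 3 A Sharper Analysis of GradSkip

### 3.1 Algorithm Structure

A *tuning* consists of $\gamma>0$, $p\in(0,1]$ and $q_1,\dots,q_n\in[0,1]$. The clients start from a common model, with shifts $h_i$ that sum to zero. One iteration of GradSkip is as follows.

1. Independently, client $i$ sets $\hat h_i=h_i$ with probability $q_i$, and $\hat h_i=\nabla f_i(x_i)$ otherwise.
2. It sets $\hat x_i=x_i-\gamma(\nabla f_i(x_i)-\hat h_i)$.
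3. With probability $p$, all clients set $x_i=\frac1n\sum_j(\hat x_j-\frac\gamma p\hat h_j)$, which ends the round. Otherwise $x_i=\hat x_i$.
4. Client $i$ sets $h_i=\hat h_i+\frac p\gamma(x_i-\hat x_i)$.

After the second option in step 1, a client's state does not change until the round ends, so it computes no more gradients.

We analyze one round at a time. Put

$$\alpha=\frac\gamma p,\qquad m=\alpha\mu,\qquad \ell_i=\alpha L_i,\qquad \ell'=\sum_{i\ge2}\ell_i .$$

Translate so that $x_\star=0$, and define

$$\phi_i(y)=\alpha\big(f_i(y)-f_i(0)-\langle\nabla f_i(0),y\rangle\big),\qquad G_i=\nabla\phi_i,\qquad u_i=\alpha\big(h_i-\nabla f_i(0)\big).$$

Then $\sum_iu_i=0$. From the common model $x$, client $i$ follows the path

$$y^0=x,\qquad y^{t+1}=y^t-p\,(G_i(y^t)-u_i).$$

If the client is still active at step $t$, there are three outcomes.

- With probability $1-q_i$ it *stops*, and its message is $z_i=y^t-G_i(y^t)$.
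- With probability $q_ip$ it does not stop but the round ends, and its message is $z_i=y^{t+1}-u_i$.
- Otherwise it stays active.

The next round starts from

$$x^+=\frac1n\sum_iz_i,\qquad u_i^+=x^+-z_i .\tag{2}$$

We keep the Lyapunov function of Maranjyan et al., $\Psi=n\|x\|^2+\sum_i\|u_i\|^2$. By (2), $\Psi^+=\sum_i\|z_i\|^2$. A subscript $r$ denotes the value after $r$ rounds.

### 3.2 The Moments of One Round

Define

$$a_i=1-q_i(1-p),\qquad \pi_i=\frac{1-q_i}{a_i},\qquad \sigma_i=\pi_i+p(1-\pi_i),\qquad c_i=1-\sigma_i=\frac{p(1-a_i)}{a_i}.$$

The last active step $\tau_i$ of client $i$ satisfies $\Pr(\tau_i=t)=a_i(1-a_i)^t$. Independently of $\tau_i$, that step is a stop with probability $\pi_i$. The expected number of gradients per round is

$$K_i=\frac1{a_i}=1+\frac{c_i}p .$$

Let $y_i=y^{\tau_i}$ and $g_i=G_i(y_i)$. Bars denote expectations given the state at the start of the round.

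**Lemma 3.1** (Round identities; proof in Appendix B.1). *Fix the state and a client, and drop its index. If $\mathbb E\|y\|^2<\infty$, then*

$$\bar z=x-\bar g,\qquad \bar y=x+c\,(u-\bar g),\tag{3}$$

$$\mathbb E\|z\|^2=\|x\|^2+c\|u\|^2-\mathbb E\big[2\langle g,y\rangle-\sigma\|g\|^2\big].\tag{4}$$

The algebra adapts the one-step computation of Mishchenko et al. and Maranjyan et al. The change is that a stopping client is charged once for its final message, rather than at every idle iteration.

### 3.3 Convergence Theory

**Theorem 3.2** (Proof in Appendix B.2). *Suppose that $m\le1$ and $\sigma_i\ell_i\le1$ for all $i$. The second condition is equivalent to*

$$\gamma\le\min_i\frac1{L_i}\,\frac{p\,(1-q_i(1-p))}{1-q_i(1-p^2)} .\tag{5}$$

*Then, for a universal constant $C$,*

$$\mathbb E\Psi_r\le2\exp\Big(-\frac r{CQ}\Big)\Psi_0,\qquad Q=\frac1m+\min\Big\{\ell_1,\ \ell'+\sqrt{n/m}\Big\}.$$

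We make two comments.

- Theorem 3.5 of Maranjyan et al. has $p^2$ in the numerator of (5). Our bound for client $i$ is larger by the factor $a_i/p$, which can be as large as $1/p$.
- The second entry of the minimum does not involve $L_1$. Since the shifts sum to zero, the other clients determine the shift of client 1.

**Theorem 3.3** (Parameter choices; proof in Appendix B.4). *Let*

$$\min\big\{\sqrt{\kappa_1},\ \max\{\sqrt{\kappa'},n\}\big\}\le R\le\kappa_1,$$

*and let $S$ be empty or any set of clients with $\bar\kappa_S\le R$. Choose*

$$\gamma=\frac1{L_1},\qquad p=\frac R{\kappa_1},\qquad q_i=\begin{cases}0,&i\in S,\\1,&i\notin S.\end{cases}$$

*Then:*

1. *$n\,\mathbb E\|x_r-x_\star\|^2\le2\exp(-r/(CR))\Psi_0$ for a universal constant $C$;*
2. *each client in $S$ computes exactly one gradient per round;*
3. *each other client computes $\kappa_1/R$ gradients per round in expectation.*

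For $R=\sqrt{\kappa_1}$, the values of $\gamma$ and $p$ are those of Maranjyan et al. Changing only the $q_i$ reduces (1) to a single gradient whenever $\kappa_i\le\sqrt{\kappa_1}$.

## 4 Lower Bounds

### 4.1 Necessary Conditions

**Definition 4.1.** Fix $\mu,L_1,\dots,L_n$. A tuning *attains* $R\ge1$ if, for every problem with these constants and every initial model, GradSkip started with zero shifts satisfies

$$\sup_{r\ge0}\ \exp(r/R)\,\mathbb E\|x_r-x_\star\|^2<\infty .$$

The definition allows any problem-dependent prefactor and does not require the shifts to converge.

**Theorem 4.2** (Proof in Appendix C). *There is a universal constant $C_0$ such that every tuning that attains $R$ has the following properties.*

1. *$R\ge\frac1{2C_0}\min\{\sqrt{\kappa_\star},\ \kappa_1/n\}$.*
2. *Every client has $\sigma_i\le C_0nR/\kappa_i$. If $\kappa_i\ge2C_0nR$, then $K_i\ge\kappa_1/(24R)$.*
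3. *$\sum_i\min\{\kappa_i/(4R),\,1/c_i\}\le6n$. In particular, $\sum_{i:K_i=1}\kappa_i\le24nR$.*

Since $K_i\ge(1-\sigma_i)/p$, part 2 says that early stopping saves client $i$ at most a fraction $C_0nR/\kappa_i$ of its work.

### 4.2 Optimal Tunings

**Corollary 4.3.** *Let $\kappa_\star\ge n^2$. The following hold with universal constants.*

1. *The infimum of the attainable $R$ is $\Theta(\sqrt{\kappa_\star})$.*
2. *If $|S|\ge n/2$, the infimum over tunings with $K_i=1$ on $S$ is $\Theta(\sqrt{\kappa_\star}+\bar\kappa_S)$.*
3. *If $R\ge\sqrt{\kappa_\star}$ and $\kappa_i\ge2C_0nR$, then attaining $R$ requires $K_i=\Omega(\kappa_1/R)$, and $K_i=\kappa_1/R$ suffices to attain $O(R)$.*

*Proof.* When $\kappa_\star\ge n^2$, Theorem 3.3 applies to every $R\in[\sqrt{\kappa_\star},\kappa_1]$. This gives the upper bounds, using $R=\max\{\sqrt{\kappa_\star},\bar\kappa_S\}$ in part 2. Also $\kappa_1/n\ge\sqrt{\kappa_\star}$, so Theorem 4.2 gives the lower bounds. ∎

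The threshold $nR$ has the right order. If half of the clients have $\kappa_j\le R/2$, then any one client with $\kappa_i\le nR/4$ can join them in $S$.

### 4.3 Special Cases

- **ProxSkip.** Taking $S=\varnothing$ shows that part 1 of Corollary 4.3 also holds for ProxSkip.
- **AGD.** For $\kappa_\star\ge n^2$, optimally tuned GradSkip improves on $\sqrt{\bar\kappa}$ by an unbounded factor exactly when $\kappa_1/(n\kappa')\to\infty$. With two equally dominant clients, it is slower by a factor of order $\sqrt n$.
- **One ill-conditioned client.** The first synthetic experiment of Maranjyan et al. has $n=20$, with nineteen condition numbers of about 10 or less. Theorem 3.3 applies with $R=20$ and $S=\{2,\dots,20\}$, however large $\kappa_1$ is.
- **The jump in local work.** Take condition numbers $(\kappa^3,\kappa,1)$. The known guarantee is $\kappa^{3/2}$ rounds and $\kappa^{5/2}$ gradients in total on client 2. Theorem 3.3 gives $\kappa$ rounds and $\kappa$ gradients. The rounds can be reduced further to $\sqrt\kappa$, but every $R\ll\kappa$ costs client 2 at least order $\kappa^3$ gradients.
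- **Many clients.** With all $q_i=0$, GradSkip is gradient descent and attains $\bar\kappa$. For the profile $(\kappa,\kappa,1,\dots,1)$, this and Theorem 3.3 show that Theorem 4.2(1) is tight for all $\kappa\ge n$. The hypothesis $\kappa_\star\ge n^2$ therefore cannot be dropped from Corollary 4.3.

## A Limitations and Future Work

- The lower bounds concern GradSkip with constant parameters and mean-square convergence, which is the setting of its original analysis. They do not apply to other algorithms.
- When $\kappa_\star<n^2$, all three theorems remain valid, but they do not match for every profile.
- For clients with $R\ll\kappa_i\ll nR$, we characterize which majorities can use one gradient per round. We do not determine the best use of intermediate $q_i$ in this range.
- We have not optimized the constants. The proof gives $C_0=2^{19}$.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

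Write $G^t=G(y^t)$ and $W_t=\|y^t\|^2+\|u\|^2$. We have $y^{t+1}-pu=y^t-pG^t$ and $a\sigma=1-q+qp^2$. Expanding therefore gives

$$(1-q)(y^t-G^t)+qp\,(y^{t+1}-u)+(1-a)y^{t+1}=y^t-aG^t$$

and

$$\begin{aligned}&(1-q)\|y^t-G^t\|^2+qp\|y^{t+1}-u\|^2+(1-a)W_{t+1}\\&\quad=(1-q)\|y^t-G^t\|^2+q\|y^t-pG^t\|^2+q(1-p^2)\|u\|^2\\&\quad=W_t-a\big(2\langle G^t,y^t\rangle-\sigma\|G^t\|^2+\sigma\|u\|^2\big).\end{aligned}$$

Multiply both identities by $(1-a)^t$ and sum over $t\ge0$. The sums converge because $\mathbb E\|y\|^2<\infty$. They telescope to the first identity in (3) and to (4). Finally,

$$\bar y=x+\sum_{t\ge0}(1-a)^{t+1}p\,(u-G^t)=x+c\,(u-\bar g).\qquad∎$$

### B.2 Proof of Theorem 3.2

Since $p\ell_i\le\sigma_i\ell_i\le1$, the local paths are bounded and Lemma 3.1 applies. Rescale the variable so that $\Psi_0=1$.

Let $\mathbb E_r$ denote expectation given the state after $r$ rounds. For a random sequence $(b_r)$, put $N(b)^2=\sum_{r\ge0}\mathbb E\|b_r\|^2$. Define

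$$\Sigma=\sum_{r\ge0}\mathbb E\Psi_r,\qquad d_i=\mathbb E_r\langle g_i,y_i\rangle,\qquad w_i=z_i+u_i .$$

The symbol $\lesssim$ hides universal constants. The proof uses three auxiliary lemmas.

**Lemma B.1.** *The sequence $\mathbb E\Psi_r$ is nonincreasing, and:*

- *(a) $\sum_i\big(\sum_r\mathbb Ed_i+\sigma_iN(u_i)^2\big)\le1$, $\ \sum_iN(g_i)^2/\ell_i\le1$, and $\ \sum_{i\ge2}N(g_i)\le\sqrt{\ell'}$;*
- *(b) $\Sigma\le6/m+3\sum_iN(\bar g_i)^2$;*
- *(c) $\sum_iN(w_i)^2\le6/m$ and $nN(x)^2\le7/m$.*

**Lemma B.2.** $nN(x^+-x)\lesssim\sqrt{\Sigma+n+1/m+\ell'}$.

**Lemma B.3.** *If $c_1\ge\frac12$, there is a function $v$ of $u_1$ with $\|v\|\le\|u_1\|$ such that*

$$N(v-\bar g_1)^2+N(v^+-\bar g_1)^2\lesssim\mathcal E:=1+N(x)^2+N(x^+-x)\,N(w_1).$$

*Proof of Theorem 3.2.*

**Step 1 (The first bound).** Lemma B.1(a,b) gives $\Sigma\le6/m+3\ell_1<\infty$. We next show that

$$\Sigma\lesssim Q':=1/m+\ell'+\sqrt{n/m}.$$

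If $c_1<\frac12$, then $\ell_1\le1/\sigma_1<2$ and the first bound suffices. We may therefore assume $c_1\ge\frac12$ and $\Sigma\ge Q'$.

Lemmas B.1(c) and B.2 give

$$n\mathcal E\lesssim n+\frac1m+\sqrt{\frac{\Sigma+n}m}\lesssim n+\sqrt{Q'\Sigma}.$$

Using $1\le1/m\le Q'$ and $n/m\le Q'^2$, we obtain

$$\mathcal E\lesssim\sqrt{Q'\Sigma},\qquad n\mathcal E/m\lesssim Q'\Sigma.\tag{6}$$

**Step 2 (A cross term).** We control client 1 through a mixed term, as in hypocoercivity arguments (Villani, 2009). Let $\Gamma=\sum_{i\ge2}\bar g_i$, so that $N(\Gamma)^2\le\ell'$. By (2) and (3), $n(\mathbb E_rx^+-x)=-\bar g_1-\Gamma$. Hence

$$n\,\mathbb E_r\langle x^+,v^+\rangle-n\langle x,v\rangle=-\langle\bar g_1+\Gamma,v\rangle+n\,\mathbb E_r\langle x^+,v^+-v\rangle .$$

Take expectations and sum over the rounds. The boundary term at infinity vanishes because $\Sigma<\infty$, and $n|\langle x_0,v_0\rangle|\le\sqrt n$. Thus

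$$\sum_r\mathbb E\langle\bar g_1+\Gamma,v\rangle\le\sqrt n+nN(x)N(v^+-v)\lesssim\sqrt n+\sqrt{n\mathcal E/m}\lesssim\sqrt{Q'\Sigma}.$$

Now use $\|v\|^2\le2\langle\bar g_1+\Gamma,v\rangle+\|v-\bar g_1-\Gamma\|^2$ with Lemma B.3 and (6). This gives $N(v)^2\lesssim\sqrt{Q'\Sigma}$, and then $N(\bar g_1)^2\lesssim\sqrt{Q'\Sigma}$.

Lemma B.1(a,b) now yields $\Sigma\lesssim Q'+\sqrt{Q'\Sigma}$, so $\Sigma\lesssim Q'$.

**Step 3 (From summability to a linear rate).** This is the standard argument of Datko (1970). We have shown that $\Sigma\le C_1Q\Psi_0$ from every initial state, with $C_1$ universal. Since $\mathbb E\Psi_r$ is nonincreasing, $\mathbb E\Psi_{r_0}\le\Psi_0/2$ for $r_0=\lceil2C_1Q\rceil$. The Markov property gives $\mathbb E\Psi_r\le2^{-\lfloor r/r_0\rfloor}\Psi_0$. ∎

### B.3 Proofs of the Auxiliary Lemmas

*Proof of Lemma B.1.* Strong convexity and cocoercivity give $d_i\ge m\,\mathbb E_r\|y_i\|^2$ and $d_i\ge\mathbb E_r\|g_i\|^2/\ell_i$. Summing (4) over the clients and using $\sigma_i\ell_i\le1$,

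$$\mathbb E_r\Psi^+\le\Psi-\sum_i\big(d_i+\sigma_i\|u_i\|^2\big).$$

This proves monotonicity, the first two claims of (a), and $\sum_iN(y_i)^2\le1/m$. The third claim of (a) follows by Cauchy–Schwarz.

For (b), note that $\Psi=\sum_i\|x+u_i\|^2$, and that (3) gives $x+u_i=\bar y_i+c_i\bar g_i+\sigma_iu_i$. Hence $\Sigma\le3\big(1/m+\sum_iN(\bar g_i)^2+1\big)$.

For (c), write $w_i=y_i+\beta_i(u_i-g_i)$, where $\beta_i=1$ if the client stops and $\beta_i=p$ otherwise. The variable $\beta_i$ is independent of $\tau_i$, and $\mathbb E\beta_i^2\le\mathbb E\beta_i=\sigma_i$. Therefore

$$\mathbb E_r\|w_i-y_i\|^2\le2\big(\sigma_i\|u_i\|^2+d_i\big).$$

It follows that $\sum_iN(w_i)^2\le2/m+4\le6/m$. Finally, $nx^+=\sum_iw_i$, so $nN(x)^2\le1+\sum_iN(w_i)^2$. ∎

*Proof of Lemma B.2.* Let $\Theta\sim\mathrm{Geo}(p)$ be the number of iterations in the round. Unrolling the local path gives $w_i-x=T_iu_i-P_i$, where

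$$T_i=p\tau_i+\beta_i,\qquad P_i=\beta_ig_i+p\sum_{k=1}^{\tau_i}G_i(y^{\tau_i-k}).$$

By memorylessness,

$$\mathbb E_r\big[\mathbf 1_{\tau_i\ge k}\|G_i(y^{\tau_i-k})\|^2\big]=(1-a_i)^k\,\mathbb E_r\|g_i\|^2.$$

Since $p\sum_{k\ge1}(1-a_i)^{k/2}\le2p/a_i\le2$, the triangle inequality gives $N(P_i)\le3N(g_i)$.

If client $i$ does not stop, then $T_i=p\Theta$. If it stops, then $T_i-p\Theta=1-p\Theta'$ with $\Theta'\sim\mathrm{Geo}(p)$. Hence $\mathbb E(T_i-p\Theta)^2\le\pi_i\le\sigma_i$. Using $\sum_iu_i=0$,

$$n(x^+-x)=(w_1-x)-p\Theta u_1+\sum_{i\ge2}(T_i-p\Theta)u_i-\sum_{i\ge2}P_i .$$

By Lemma B.1, the $N$-norms of the four terms are at most $O(m^{-1/2})$, $\sqrt{2\Sigma}$, $\sum_i\sqrt{\sigma_i}N(u_i)\le\sqrt n$ and $3\sqrt{\ell'}$. ∎

*Proof of Lemma B.3.* Drop the index 1. Consider the Moreau envelope of the conjugate $\phi^*$:

$$M(u)=\min_{b}\Big\{\phi^*(b)+\frac c2\|u-b\|^2\Big\}=\max_y\Big\{\langle u,y\rangle-\phi(y)-\frac1{2c}\|y\|^2\Big\}.$$

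Let $v$ be the minimizer. The maximizer is then $c(u-v)$. Since $\phi^*\ge0=\phi^*(0)$, we have $\|v\|\le\|u\|$ and $0\le M(u)\le\frac12\|u\|^2$.

The first objective is strongly convex and the second is strongly concave. Also $\bar y-c(u-v)=x+c(v-\bar g)$ by (3). Therefore

$$M(u^+)\le\phi^*(\bar g)+\tfrac12\|u^+-\bar g\|^2-\tfrac c2\|v^+-\bar g\|^2,$$

$$M(u)\ge\langle u,\bar y\rangle-\phi(\bar y)-\tfrac1{2c}\|\bar y\|^2+\tfrac1{2c}\|x+c(v-\bar g)\|^2 .$$

We combine these with three facts.

- By Jensen's inequality and the Fenchel equality, $\phi(\bar y)+\phi^*(\bar g)\le d$.
- By (2) and (3), $u^+-\bar g=(x^+-x)-(z-\bar z)$, and $z-\bar z=w-\bar w$.
- By (3), (4) and $c\le1$,
$$\mathbb E_r\|z-\bar z\|^2\le c\|u\|^2+2\langle x,\bar g\rangle-c\|\bar g\|^2=2\langle u,\bar y\rangle-\tfrac1c\|\bar y\|^2+\tfrac1c\|x\|^2 .$$

The result is

$$\begin{aligned}&\tfrac c2\,\mathbb E_r\|v^+-\bar g\|^2+\tfrac1{2c}\|x+c(v-\bar g)\|^2\\&\quad\le M(u)-\mathbb E_rM(u^+)+d+\tfrac1{2c}\|x\|^2+\mathbb E_r\Big[\tfrac12\|x^+-x\|^2+\|x^+-x\|\,\|w-\bar w\|\Big].\end{aligned}$$

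Take expectations and sum over the rounds. The claim follows from $c\ge\frac12$, Lemma B.1(a), $N(x^+-x)\le2N(x)$ and $N(w-\bar w)\le N(w)$. ∎

### B.4 Proof of Theorem 3.3

The gradient counts are the values of $K_i$.

A client in $S$ sends $x-G_i(x)$, whatever its shift. Replace the loss and initial shift of every client in $S$ by their averages over $S$. This leaves the sequence $x_r$ unchanged and does not increase $\Psi_0$.

We have $m=1/R$. After the replacement, clients in $S$ satisfy $\sigma_i\ell_i=\bar\kappa_S/R\le1$, and the others satisfy $\sigma_i\ell_i=\gamma L_i\le1$. Theorem 3.2 therefore applies, and it remains to bound $Q$.

- If $R\ge\sqrt{\kappa_1}$, every $\ell_i$ is at most $R$, so $Q\le2R$.
- If $R\ge\max\{\sqrt{\kappa'},n\}$ and $1\in S$, every $\ell_i$ is at most $\max\{1,\kappa'/R\}\le R$, so $Q\le2R$.
- If $R\ge\max\{\sqrt{\kappa'},n\}$ and $1\notin S$, then $\ell'=\kappa'/R\le R$ and $\sqrt{n/m}\le R$, so $Q\le3R$. ∎

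## C Proofs for Section 4

Fix a tuning that attains $R$. We use the scalar losses

$$f_i(y)=\frac{\lambda_i}{2\alpha}y^2-\frac{b_i}\alpha y,\qquad \lambda_i\in[m,\ell_i],\qquad \sum_ib_i=0.$$

Then $x_\star=0$, $G_i(y)=\lambda_iy$, and zero initial shifts give $u_i=b_i$. Thus every state with $\sum_iu_i=0$ is an admissible initial state.

In this appendix we describe the state by $z\in\mathbb R^n$, with $x=\frac1n\sum_iz_i$ and $u_i=x-z_i$. The next messages are denoted $z^+$. Put

$$e_i=\lambda_ix-u_i=(\lambda_i-1)x+z_i,\qquad \rho_i=1-p\lambda_i .$$

Along the local path, $G_i(y^t)-u_i=\rho_i^te_i$. Hence

$$z_i^+=z_i-\xi_ie_i,\qquad \xi_i=\begin{cases}(1-\rho_i^{\tau_i})/\lambda_i+\rho_i^{\tau_i}&\text{if the client stops},\\(1-\rho_i^{\tau_i+1})/\lambda_i&\text{otherwise}.\end{cases}\tag{7}$$

### C.1 Proof of Theorem 4.2

The proof uses two auxiliary lemmas. The first restricts the mean dynamics, and the second restricts the noise from the private coins. Define

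$$F(s)=ns+(1-s)\sum_j\frac{\lambda_j(1+c_js)}{1+c_j\lambda_js}=n-\sum_j\frac{(1-s)(1-\lambda_j)}{1+c_j\lambda_js}.$$

**Lemma C.1.** *For every admissible choice of the $\lambda_j$:*

- *(a) $(1-a_i)\rho_i^2<1$ for all $i$;*
- *(b) $\mathbb E\xi_i=1/(1+c_i\lambda_i)$, so $\mathbb E[z^+\mid z]=Az$, where*
$$(Az)_i=\frac{(1-\lambda_i)x+c_i\lambda_iz_i}{1+c_i\lambda_i};$$
- *(c) $F$ has no zero in $[-\frac1{2R},2]$, and $F>0$ on $[0,2]$.*

**Lemma C.2.** *Let $B=8n(1+m)$. If $\ell_i\ge B$, then $p\ell_i<3$ and $\pi_i\le2^{12}B/\ell_i$.*

*Proof of Theorem 4.2.*

**Step 1 (A lower bound on $m$).** Suppose $m<1/(4R)$, and take all $\lambda_j=m$. Then $F$ is continuous on $[-\frac1{2R},0]$ and $F(0)>0$, while

$$F\big(-\tfrac1{2R}\big)\le n\big(-\tfrac1{2R}+\tfrac32m\big)<0.$$

This contradicts Lemma C.1(c). Therefore

$$m\ge\frac1{4R},\qquad \ell_i\ge\frac{\kappa_i}{4R},\qquad \frac B{\ell_i}\le\frac{40nR}{\kappa_i}.\tag{8}$$

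**Step 2 (Part 3).** Take $\lambda_j=\ell_j$. The inequality $F(2)>0$ gives

$$\sum_j\frac{\ell_j}{1+2c_j\ell_j}<2n.\tag{9}$$

Each term is at least $\frac13\min\{\ell_j,1/c_j\}$, so part 3 follows from (8). For its last claim, note that $K_j=1$ means $c_j=0$.

**Step 3 (Part 2).** If $\ell_i\ge B$, Lemma C.2 gives $\sigma_i\le\pi_i+p\le2^{13}B/\ell_i$. If $\ell_i<B$, the bound $\sigma_i\le2^{13}B/\ell_i$ is trivial. By (8), $\sigma_i\le C_0nR/\kappa_i$ with $C_0=2^{19}$.

Now let $\kappa_i\ge2C_0nR$. Then $c_i\ge\frac12$ and $\ell_1\ge\ell_i\ge B$. Lemma C.2 for client 1 gives $1/p>\ell_1/3$, so

$$K_i\ge\frac{c_i}p\ge\frac{\ell_1}6\ge\frac{\kappa_1}{24R}.$$

**Step 4 (Part 1).** If $\kappa_1<2C_0nR$, the claim holds. Otherwise $c_1\ge\frac12$ and $\kappa_\star\ge n-1\ge n/2$. Put $R'=\max\{R,\sqrt n\}$. We show that

$$\kappa_\star\le68RR'.\tag{10}$$

Since $\sqrt n\le\sqrt{2\kappa_\star}$, this implies $R\ge\sqrt{\kappa_\star}/100$.

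We may assume $\kappa_1>64RR'$. Take $\lambda_j=\ell_j$ for $j\ge2$. Choose $\lambda_1\in[\ell_1/2,\ell_1]$ so that $c_1\lambda_1\ne c_j\lambda_j$ for all $j\ge2$. By (8), $c_1\lambda_1>4R'$. With $s_0=-1/(2R')$, the pole $s_1=-1/(c_1\lambda_1)$ of $F$ therefore lies in $(s_0,0)$.

At each pole in $[s_0,0)$, $F$ tends to $-\infty$ from the left and to $+\infty$ from the right. Two distinct poles would enclose a zero, so $s_1$ is the only pole in this interval. Since $F$ has no zero in $[s_0,s_1)$, we get $F(s_0)<0$. Thus

$$\sum_j\frac{\lambda_j(1+c_js_0)}{1+c_j\lambda_js_0}<\frac n{2R'}\le\frac{R'}2 .$$

For $j\ge2$, the denominator lies in $(0,1]$, so the term is at least $\ell_j/2$. For $j=1$, the denominator is at most $-c_1\lambda_1/(4R')$, so the term is at least $-8R'$.

Hence $\ell'<17R'$, and $\kappa'=\ell'/m\le68RR'$. This proves (10). ∎

### C.2 Proofs of the Auxiliary Lemmas

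*Proof of Lemma C.1.*

(a) Suppose $(1-a_i)\rho_i^2\ge1$. Then $q_i>0$ and $|\rho_i|>1$, so

$$\mathbb E\xi_i^2\ge\sum_{t\ge0}(1-a_i)^tq_ip\,\frac{(1-\rho_i^{t+1})^2}{\lambda_i^2}=\infty .$$

Start from $x=1$ and $u_j=\lambda_j$ for $j\ne i$. Then $e_j=0$ for $j\ne i$, while $e_i=\sum_j\lambda_j>0$. By (7), $\mathbb E(x^+)^2=\infty$, a contradiction.

(b) By (a), all second moments are finite and Lemma 3.1 applies. Substituting $\bar g_i=\lambda_i\bar y_i$ into (3) gives $\mathbb E[z_i^+\mid z]=z_i-e_i/(1+c_i\lambda_i)$.

(c) Suppose $F(s)=0$. Then $s\ne1$, because $F(1)=n$. The vector with entries

$$z_j=\frac{(1-s)(1-\lambda_j)}{1+c_j\lambda_js}$$

has average 1 and satisfies $(1-s)Az=z$. Starting from it, $\mathbb Ex_r^2\ge(\mathbb Ex_r)^2=(1-s)^{-2r}$.

Attaining $R$ forces $|1-s|\ge\exp(\frac1{2R})>1+\frac1{2R}$, which excludes $s\in[-\frac1{2R},2]$. Positivity on $[0,2]$ follows from continuity and $F(1)=n$. ∎

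*Proof of Lemma C.2.* Take $\lambda_i=\ell_i$ and $\lambda_j=m$ for $j\ne i$, and drop the index $i$ from the client's parameters.

Inequality (9), which uses only Lemma C.1, and $\lambda\ge8n$ give $c>1/(8n)$. In particular, $c\lambda\ge1$. Since $1-a=c/(p+c)$, Lemma C.1(a) reads $(1-p\lambda)^2<1+p/c$. Therefore

$$p\lambda<2+\frac1{c\lambda}\le3.$$

It remains to bound $\pi$, which we may assume is positive. We use a loop-gain argument in the manner of Willems and Blankenship (1971).

**Step 1 (The noise from the private coin).** Let $\Theta$ be the length of the round and $V=\mathbb E\operatorname{Var}(\xi\mid\Theta)$. Run two copies of the client with independent private coins and the same $\Theta$. Then $V=\frac12\mathbb E(\xi-\xi')^2$.

Both copies are active at step $t$ with probability $((1-a)q)^t$. If the first one then stops, (7) gives $\xi-\xi'=\rho^t(1-\xi'')$, where $\xi''$ has the law of $\xi$. The mirror event contributes equally, and $\xi=\xi'$ if the copies stop together or neither stops. Hence

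$$V=\frac{(1-q)\,\mathbb E(1-\xi)^2}{1-(1-a)q\rho^2}.$$

By Lemma C.1(b), $\mathbb E(1-\xi)^2\ge\big(\frac{c\lambda}{1+c\lambda}\big)^2\ge\frac14$. The denominator is at most

$$a+(1-a)(1-q+2p\lambda)\le2a+2ac\lambda\le4ac\lambda.$$

Thus

$$V\ge\frac{\pi}{16c\lambda}.\tag{11}$$

**Step 2 (Stability bounds the gain).** Let the initial state $z_0$ be the $i$-th unit vector. Write $e_r$ for the value of $e_i$ after $r$ rounds, and $E_r=\mathbb Ee_r$.

Decompose $z_{k+1}=Az_k+\nu_k$, where the $\nu_k$ are martingale differences. Their contributions to $e_r$ are orthogonal, and the $i$-th entry of $\nu_k$ has coefficient $E_{r-1-k}$.

Condition on the state $z_k$, the length of the next round, and the other clients' coins. Only the $i$-th entry of $\nu_k$ remains random, and its variance is $e_k^2\operatorname{Var}(\xi\mid\Theta)$. Therefore

$$\mathbb Ee_r^2\ge V\sum_{k<r}E_{r-1-k}^2\,\mathbb Ee_k^2,\qquad \mathbb Ex_{r+1}^2\ge\frac V{n^2}\,\mathbb Ee_r^2 .$$

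The second inequality shows that $\sum_r\mathbb Ee_r^2$ is finite. This sum is positive because $e_0>0$. Summing the first inequality over $r$ gives

$$V\sum_{k\ge0}E_k^2\le1.\tag{12}$$

**Step 3 (The gain is large).** Let $s=1/(cB)\in(0,1)$, so that $c\lambda s=\lambda/B\ge1$. The sequence $\mathbb Ex_k$ is bounded, so $A^kz_0$ is bounded by the formula for $A$. We may therefore define

$$Z=\sum_{k\ge0}(1-s)^kA^kz_0,\qquad X=\frac1n\sum_jZ_j .$$

The relation $Z=z_0+(1-s)AZ$ reads

$$Z_j=\frac{\mathbf 1_{j=i}\,(1+c\lambda)+(1-s)(1-\lambda_j)X}{1+c_j\lambda_js}.$$

Summing over $j$ gives

$$XF(s)=\frac{1+c\lambda}{1+c\lambda s}\ge\frac{cB}2.$$

Since $(1-s)(1+c_js)\le1$,

$$0<F(s)\le ns+nm+\frac\lambda{1+c\lambda s}\le2B.$$

Hence $X\ge c/4$, and

$$\sum_k(1-s)^kE_k=(\lambda-1)X+Z_i\ge(\lambda-1)X\Big(1-\frac{1-s}{1+c\lambda s}\Big)\ge\frac{c\lambda}{16}.$$

By Cauchy–Schwarz,

$$\sum_kE_k^2\ge s\Big(\frac{c\lambda}{16}\Big)^2=\frac{c\lambda^2}{256B}.$$

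Together with (11) and (12), this gives $\pi\lambda\le2^{12}B$. ∎
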